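# How Much May the Novel Class Overlap? Sharp Thresholds for Open Set Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Open Set Label Shift (OSLS), the target distribution mixes $k$ known classes, in unknown proportions, with one novel class. The standard sufficient conditions require that each known class have a region to itself, or that the novel class avoid the known classes entirely. We ask how much overlap can be allowed. Let $\omega$ bound the mass that any known class places on the support of the novel class. Let $\sigma$ be the smallest total variation distance between mixtures of disjoint sets of known classes. First, we show that the target label distribution is identifiable for every source when $\omega<\sigma$, and for no source when $\omega\ge(1+\sigma)/2$. Both thresholds are sharp. Second, when $\omega<\sigma$, one linear program recovers the label distribution, and a version using black-box predictors has optimal dependence on the gap $\sigma-\omega$. Finally, we prove that efficient recovery ends at the first threshold. Just above $\sigma$, recovery is NP-hard under randomized reductions, even for sources that remain stably identifiable almost up to $(1+\sigma)/2$. On these sources a nearly perfect target classifier is determined by the data, yet it is hard to find one with accuracy $51\%$.

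## 1 Introduction

Consider a laboratory that sorts cells into known types. A new tissue sample contains these types in different proportions, along with a type that was never annotated. The known types are sometimes confused with one another, and some of their cells look exactly like cells of the new type. How many such cells can there be before the composition of the sample is lost?

Garg, Balakrishnan and Lipton [1] formalized this setting as Open Set Label Shift (OSLS) and gave two sufficient conditions for identifiability. Under *strong positivity*, every known class has a region that no other class reaches. Under *separability*, the known classes are linearly independent and the novel class has disjoint support from them. Our laboratory may satisfy neither. Their necessary condition, *weak positivity*, does allow overlap, but it does not determine the solution.

In this work, we treat overlap as a quantity. We say that the overlap is at most $\omega$ if each known class places mass at most $\omega$ on the support of the novel class. We compare $\omega$ with the *separation* $\sigma$ of the known classes, which depends on the source alone. Three regimes emerge.

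| Overlap | Is the label marginal identifiable? | Worst-case recovery |
|---|---|---|
| $\omega<\sigma$ | For every source | One linear program |
| $\sigma<\omega<(1+\sigma)/2$ | Depends on the source | Hard, even when identifiable |
| $\omega\ge(1+\sigma)/2$ | For no source | Impossible |

First, we establish the two identifiability thresholds (Section 4). Along the way, we give one sufficient condition that contains both strong positivity and separability, and that cannot be weakened for a generic source. This addresses the gap between necessary and sufficient conditions left in [1].

Next, we give a finite-sample estimator (Section 5). Given a source classifier with error at most $\epsilon$ on each class and a score that screens out the novel class, it succeeds whenever $\omega+2\epsilon<1$. Its top bins may contain a mixture of known classes.

Finally, our main result concerns the middle regime (Section 6). One might hope that the linear program is merely suboptimal there. We show instead that the map from the unknowns to the target distribution can encode any injective Boolean circuit. Thus a well-posed OSLS problem can be as hard as inverting a one-way function.

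## 2 Related Work

**Label shift and PU learning.** Without a novel class, linear independence of the class conditionals suffices, and an invertible confusion matrix yields an estimator [2]. With one known class, OSLS is Positive-Unlabeled (PU) learning, where irreducibility gives identifiability [3]. On finite domains, these are the cases $\omega=0$ and $k=1$ of our condition $\omega<\sigma$. Best Bin Estimation [4] estimates the PU mixture proportion from the top bin of a black-box score.

**Open set label shift.** Sanderson and Scott [5] solve one PU problem per known class. The PULSE framework [1] normalizes these estimates and then solves one more PU problem. Liu et al. [6] permit overlap by imposing a parametric form on the density ratios. We impose no such form.

Our linear program is the multi-sample $\kappa^*$ operator of Blanchard and Scott [7], studied further by Katz-Samuels et al. [8] under joint irreducibility. The estimator in Section 5 is a variant of their empirical version. Our contribution is to determine the overlap it tolerates and to show that no efficient method tolerates more. The argument for its success resembles null space arguments for $\ell_1$ decoding [9, 10]. The separation $\sigma$ is a variant of the $\ell_1$ independence coefficient of Kleinberg and Sandler [11].

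**Hardness of recovery.** Hardt and Moitra [12] locate a threshold for robust subspace recovery under the small set expansion hypothesis. Bhattiprolu et al. [13] prove inapproximability for sparse vectors in real subspaces. Closest to our main result, Kudria and Luo [14] show that decoding linear codes over a fixed finite field, within any fixed fraction of the unique decoding radius, is equivalent to unambiguous satisfiability. Our problem has real nonnegative data and one error budget per class, and its complexity changes at a positive threshold.

Our reduction uses local assignments in the style of Sherali and Adams [15]. Assembling short local lists into global solutions is in the spirit of Barto and Kozik [16]. Combining random subsets of coordinates is a standard way to amplify distance [17].

## 3 Open Set Label Shift with Overlap

**Notation.** Write $p_j=p_s(\cdot\mid y=j)$ for $j\le k$, and $P_j$ for the corresponding measure. We call $(p_1,\dots,p_k)$ the *source*. For $v\in\mathbb R^k$, let $p_v=\sum_jv_jp_j$ and $P_v=\sum_jv_jP_j$. By $v^+$ and $v^-$ we denote the positive and negative parts of $v$. As in the identifiability analysis of [1], the domain $\mathcal X$ is finite. Section 5 removes this restriction.

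**Definition 1 (Explanations and overlap).** An *explanation* of a target distribution $p_t$ is a vector $\alpha\ge0$ whose residual $r=p_t-p_\alpha$ is nonnegative. It assigns prevalence $\alpha_j$ to class $j$ and $\nu=1-\sum_j\alpha_j$ to the novel class. Its *novel-free set* is $Z=\{r=0\}$. Its *overlap* is $\operatorname{ov}(\mathcal X\setminus Z)$, where
$$\operatorname{ov}(S)=\max_jP_j(S).$$
The source is *$\omega$-identifiable* if every target has at most one explanation of overlap at most $\omega$.

An explanation determines the joint target distribution, and hence the optimal target classifier.

**Definition 2 (Separation).** The *separation* $\sigma$ is the minimum of $\operatorname{TV}(p_a,p_{a'})$ over probability vectors $a,a'\in\mathbb R^k$ with disjoint supports. For $k=1$, we set $\sigma=1$.

The separation is positive exactly when the class conditionals are linearly independent. If a classifier $f$ has error at most $\epsilon$ on every known class, then the event $\{f(x)\in\operatorname{supp}a\}$ shows that
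$$\sigma\ge1-2\epsilon.\tag{1}$$

## 4 Identifiability under Overlap

Throughout this section, the source and $p_t$ are known exactly. Proofs are in Appendix A. We begin with the threshold of an individual source,
$$\omega^*=\min_{v\ne0}\ \max\{\operatorname{ov}(p_v>0),\ \operatorname{ov}(p_v<0)\}.$$

**Lemma 1.** *A source is $\omega$-identifiable if and only if $\omega<\omega^*$.*

To obtain a usable condition, we attribute as much of the target as possible to the known classes:
$$\text{maximize }\sum_ja_j\quad\text{subject to}\quad a\ge0,\quad p_a\le p_t.\tag{LP}$$
Let $\mathcal V=\{v:\|v^+\|_1=1,\ \|v^-\|_1\le1\}$. Define the *margin* of a set $Z$ by
$$\Delta(Z)=\min_{v\in\mathcal V}\sum_{x\in Z}p_v(x)^+.$$
Intuitively, a positive margin means that any exchange of known classes that does not reduce their total mass must add mass somewhere in $Z$.

**Proposition 1 (A maximal sufficient condition).** *Let $\alpha$ be an explanation with novel-free set $Z$ and overlap at most $\omega$.*

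1. *If $\Delta(Z)>0$, then $\alpha$ is the unique solution of (LP). The converse holds when every $\alpha_j>0$.*
2. *We have $\Delta(Z)\ge\sigma-\omega$. Strong positivity and separability each imply $\Delta(Z)>0$.*
3. *Suppose that the all-ones vector is not in the span of fewer than $k$ of the vectors $(p_j(x))_{j\le k}$, $x\in\mathcal X$. For every $Z'$ with $\Delta(Z')=0$, some target has one explanation with novel-free set $Z'$ and another with positive margin.*

The hypothesis of part 3 holds for almost every source with $|\mathcal X|\ge k$. For such sources, admitting any further support for the novel class destroys identifiability. We now bound the threshold of every source from both sides.

**Theorem 1 (Identifiability thresholds).** *Every source satisfies*
$$\sigma\le\omega^*\le\frac{1+\sigma}{2}.$$
*For each $\sigma\in(0,1]$, each bound is attained by a source with two classes.*

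## 5 Estimation below the Threshold

**Why estimate jointly?** Separate PU problems can fail even without overlap. Take $p_1=(0.9,0.1)$, $p_2=(0.1,0.9)$ and $p_t=p_1$. The exact PU proportions are $1$ and $1/9$. PULSE normalizes them, obtains the reweighted source $(0.82,0.18)$, and reports a novel prevalence of $1-0.1/0.18=4/9$. The true value is $0$, which (LP) returns. This source violates strong positivity, so the example does not contradict the guarantees in [1].

**The estimator.** Now let $\mathcal X$ be arbitrary, and write $P_t=P_\alpha+R$, where $R$ is the novel part. We observe $n_j$ samples from class $j$ and $m$ target samples, with $n=\sum_jn_j$. Hats denote empirical distributions. Let $\mathcal B$ be a family of bins chosen independently of these samples.

> **Algorithm 1: Joint bin estimation**
>
> **Input:** held-out source and target samples, bins $\mathcal B$, slack $b\ge0$.
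>
> 1. Let $\hat\alpha$ maximize $\sum_ja_j$ subject to $a\ge0$, $\sum_ja_j\le1$, and $\hat P_a(B)\le\hat P_t(B)+b$ for all $B\in\mathcal B$.
> 2. Set $\hat\nu=1-\sum_j\hat\alpha_j$.
>
> **Output:** the label marginal $(\hat\alpha,\hat\nu)$.

Given a source classifier $f$ and a score $g$, such as a domain discriminator, we use the bins
$$\bigcup_{j\le k}\{x:f(x)=j,\ g(x)\ge c_j\},\qquad c_j\in\mathbb R\cup\{\infty\}.\tag{2}$$
The largest violation then splits into a sum over $j$. With one auxiliary variable per summand, Algorithm 1 is a linear program with $2k$ variables and $O(n+m)$ constraints.

**Theorem 2 (Informal).** *Suppose that $f$ has error at most $\epsilon$ on each known class. Suppose that some unknown threshold on $g$ rejects the novel class and at most a fraction $\omega$ of each known class. If $\omega+2\epsilon<1$, the importance weights are bounded, and every class has enough samples, then Algorithm 1 has $\ell_1$ error*
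$$O\!\left(\frac{\sqrt{k/n}+\sqrt{k/m}}{1-2\epsilon-\omega}\right).$$
*For $\omega$ bounded away from $1$, the term in $m$ cannot be improved.*

Appendix B gives the formal statement, which also allows some novel mass in the bins. The guarantee transfers to classification. Indeed, a $(k+1)$-way classifier $h$ has target error
$$P_t(h\ne k+1)+\sum_j\alpha_j\big(P_j(h\ne j)-P_j(h\ne k+1)\big),$$
and substituting $\hat\alpha$ changes this objective by at most $\|\hat\alpha-\alpha\|_1$.

## 6 Hardness above the Threshold

A source may remain identifiable far beyond $\sigma$. To ask whether an algorithm can exploit this, we give it identifiability as a promise.

Fix rational constants $\sigma_0\ge0$ and $0<\omega\le\omega'<1$. The problem $\mathrm{Recover}(\sigma_0,\omega,\omega')$ takes as input a source and a target, given as tables of rational probabilities. The source has separation at least $\sigma_0$ and is $\omega'$-identifiable. The target has an explanation of overlap at most $\omega$, and the task is to output it.

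Recall that *Unambiguous SAT* asks whether a Boolean circuit is satisfiable, under the promise that it has at most one satisfying input. A randomized polynomial-time algorithm for it would imply $\mathrm{NP}=\mathrm{RP}$ [18].

**Theorem 3 (Computational threshold).**

1. *If $\omega<\sigma_0$ or $\omega\le2\omega'-1$, then (LP) solves $\mathrm{Recover}(\sigma_0,\omega,\omega')$.*
2. *Suppose that $\gamma:=\omega-\max\{\sigma_0,2\omega'-1\}>0$. Then the problem is equivalent to Unambiguous SAT under deterministic polynomial-time Turing reductions. Fix $\delta\in(0,1/4)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can, with probability $2/3$, estimate $\nu$ within $\gamma/5$. Nor can one output a classifier with target accuracy $1/2+\delta$.*

*The hardness statements hold even on instances with the following properties:*

- *(a) The optimal target accuracy is at least $1-\delta$.*
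- *(b) A given source classifier has error at most $(1-\sigma_0)/2$ on each class, and $\sigma\le\omega$.*
- *(c) Any explanations $\alpha,\alpha'$ of any targets $p_t,p_t'$, both of overlap at most $\omega'$, satisfy $\|\alpha-\alpha'\|_1\le\operatorname{poly}(k)\,\|p_t-p_t'\|_\infty$.*

Property (c) makes the obstacle purely computational. Given the source, polynomially many target samples suffice for the estimator that searches for the admissible target nearest to the empirical distribution.

The gap is as wide as Theorem 1 permits. For $s\in[0,1)$ and small $\gamma$, take $\sigma_0=s$, $\omega=s+\gamma$ and $\omega'=(1+s)/2$. The hard sources have separation within $\gamma$ of $s$ and are identifiable at overlap $(1+s)/2$. Recovery is nevertheless hard at overlap $s+\gamma$. By (b), the line $\omega+2\epsilon=1$ is also a computational threshold.

**Proof idea.** We represent each bit by two similar classes, exactly one of which appears in the target. Each class has a private point of mass about $\sigma$. The novel class hides the bit by filling the private point of the absent class, which uses most of the overlap budget. The two classes share their remaining mass on a region where small perturbations test the computation of a circuit.

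We show that every nonzero change of prevalences is visible on almost all of some such region, with one sign on about half of it. Together with a private point, this gives a set of mass about $\sigma+(1-\sigma)/2$ on which $p_v$ has constant sign. Lemma 1 then gives identifiability. The full proof is in Appendix C.

## 7 Conclusion

We have shown that OSLS tolerates overlap up to the separation of the known classes. Below this level, one linear program identifies the target. Above it, the solution may remain unique and stable while being intractable to compute.

### 7.1 Limitations and Future Work

Our results are theoretical, and we have not evaluated Algorithm 1 on benchmarks. Its black-box guarantee assumes a suitable score, and we do not analyze how that score is trained. The hardness result concerns constructed sources with a growing number of classes. Particular sources can be easy above $\sigma$, as Proposition 1 shows. Theorem 3 leaves the boundary case $\omega=\sigma_0>2\omega'-1$ unclassified.

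## A Proofs for identifiability

**Proof of Lemma 1.** Suppose that $\alpha\ne\alpha'$ explain the same target, with residuals $r,r'$ and overlap at most $\omega$. For $v=\alpha-\alpha'$, we have $p_v=r'-r$. Hence $\{p_v>0\}\subseteq\operatorname{supp}r'$ and $\{p_v<0\}\subseteq\operatorname{supp}r$, so $\omega^*\le\omega$.

Conversely, let $v$ attain $\omega^*$. The nonzero measure
$$p_{v^+}+(p_v)^-=p_{v^-}+(p_v)^+$$
has, after normalization, two distinct explanations of overlap at most $\omega^*$. ∎

**Proof of Proposition 1.**

*Part 1.* Suppose that $a\ne\alpha$ is feasible and $\sum_ja_j\ge\sum_j\alpha_j$. Then $v=a-\alpha$ is a positive multiple of an element of $\mathcal V$, and $p_v\le r=0$ on $Z$. Thus $\Delta(Z)=0$.

Conversely, if $\Delta(Z)=0$, some $v\in\mathcal V$ has $p_v\le0$ on $Z$. When every $\alpha_j>0$, adding a small positive multiple of $v$ to $\alpha$ preserves feasibility and does not decrease the objective.

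*Part 2.* Let $v\in\mathcal V$. If $v^-=0$, then $\sum_xp_v(x)^+=1\ge\sigma$. Otherwise, rescaling $v^-$ to unit norm can only decrease $p_v$, so again $\sum_xp_v(x)^+\ge\sigma$. The points outside $Z$ contribute at most $P_{v^+}(\mathcal X\setminus Z)\le\omega$. This proves the inequality.

Separability gives overlap $0$ and $\sigma>0$. Under strong positivity, each class $j$ has a point $x_j\in Z$ at which it alone has mass, so $\Delta(Z)\ge\min_jp_j(x_j)>0$.

*Part 3.* Let $r'$ be the indicator of $\mathcal X\setminus Z'$. Maximize $\sum_jv_j$ over $v\in\mathbb R^k$ subject to $p_v\le r'$. This program is feasible, and it is bounded because $\sum_jv_j=\sum_xp_v(x)$. Let $v^*$ be optimal, and let $Z^*$ be its set of tight constraints.

By duality, $\mathbf 1=\sum_{x\in Z^*}\lambda_x(p_j(x))_j$ for some $\lambda\ge0$. By hypothesis, the vectors with $\lambda_x>0$ span $\mathbb R^k$. Therefore $p_v\le0$ on $Z^*$ and $\sum_jv_j\ge0$ together force $v=0$. Hence $\Delta(Z^*)>0$, and in particular $v^*\ne0$.

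For $K>\|v^*\|_\infty$, both $K\mathbf 1$ and $K\mathbf 1+v^*$ explain the measure $p_{K\mathbf 1}+r'$. Their novel-free sets are $Z'$ and $Z^*$. Normalizing completes the proof. ∎

**Proof of Theorem 1.** If $\omega<\sigma$, Proposition 1 shows that any explanation of overlap at most $\omega$ is the unique solution of (LP). Hence $\omega^*\ge\sigma$.

The upper bound is trivial for $k=1$. For $k\ge2$, let $a,a'$ attain $\sigma$, and put $e=\operatorname{sign}(a-a')$. Let $v$ minimize $\|p_v\|_1$ subject to $\langle e,v\rangle=1$. Since $(a-a')/2$ is feasible, $\|p_v\|_1\le\sigma$.

The optimality condition gives a number $\lambda$ and a function $h:\mathcal X\to[-1,1]$, equal to $\operatorname{sign}p_v$ wherever $p_v\ne0$, such that
$$\sum_xh(x)p_j(x)=\lambda e_j\quad\text{for all }j.$$
Multiplying by $v_j$ and summing gives $\lambda=\|p_v\|_1\in[0,\sigma]$. The indicator of $\{\pm p_v>0\}$ is at most $(1\pm h)/2$. Both sets therefore have mass at most $(1+\sigma)/2$ under every class.

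For sharpness of the lower bound, take $p_1=(\sigma,1-\sigma,0)$ and $p_2=(0,1-\sigma,\sigma)$. The vector $v=(1,-1)$ shows that $\omega^*=\sigma$. For the upper bound, take $p_1=\big(\frac{1+\sigma}2,\frac{1-\sigma}2\big)$ and $p_2=\big(\frac{1-\sigma}2,\frac{1+\sigma}2\big)$. Here $p_v\ne0$ whenever $v\ne0$, and every nonempty set has overlap at least $(1+\sigma)/2$. ∎

## B Formal statement and proof of Theorem 2

### B.1 Upper bound

Let $\mathcal B$ be a pointwise measurable family of sets with VC dimension at most $V$, where $V\ge1$. We use the following standard inequality. For independent $X_i$ and real weights $w_i$, with probability at least $1-\delta$,
$$\sup_{B\in\mathcal B}\Big|\sum_iw_i\big(\mathbb I[X_i\in B]-\Pr(X_i\in B)\big)\Big|\le C_0\|w\|_2\sqrt{V+\log(1/\delta)}.\tag{3}$$
Here $C_0$ is universal. The bound in expectation follows from symmetrization, Dudley's inequality and the uniform covering bound for VC classes [19, Chapter 2]. Bounded differences gives the tail.

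**Theorem 4 (Formal upper bound).** *Let $\Delta>0$ and $\iota\ge0$. Suppose that for every $v\in\mathcal V$, some $B\in\mathcal B$ has $P_v(B)\ge\Delta$ and $R(B)\le\iota$. Let $W\ge\max_j\alpha_jn/n_j$, and assume that*
$$\min_jn_j\ge16C_0^2\,\frac{V+\log(2k/\delta)}{\Delta^2}.$$
*Run Algorithm 1 with $b=C_0\sqrt{(V+\log(2/\delta))(1/m+W/n)}$. Then, with probability at least $1-\delta$,*
$$\|\hat\alpha-\alpha\|_1+|\hat\nu-\nu|\le\frac{4(\iota+2b)}{\Delta}.$$

The algorithm does not need to know $\Delta$ or $\iota$. The choice $W=n/\min_jn_j$ is always valid.

*Proof.* Since $\sum_j\alpha_j^2/n_j\le W/n$, inequality (3) and a union bound give, with probability at least $1-\delta$,
$$|\hat P_t(B)-\hat P_\alpha(B)-R(B)|\le b,\qquad|\hat P_j(B)-P_j(B)|\le\Delta/4$$
for all $B$ and $j$. The first inequality makes $\alpha$ feasible. Thus $v=\hat\alpha-\alpha$ satisfies $\|v^-\|_1\le\|v^+\|_1$, and the error to be bounded equals $2\|v^+\|_1$.

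If $v\ne0$, take the bin $B$ supplied for $v/\|v^+\|_1$. Feasibility of $\hat\alpha$ gives $\hat P_v(B)\le\iota+2b$. Therefore
$$\Delta\|v^+\|_1\le P_v(B)\le\iota+2b+\tfrac\Delta4\|v\|_1\le\iota+2b+\tfrac\Delta2\|v^+\|_1.$$
Rearranging proves the claim. ∎

We now specialize to the bins (2). Two points with the same value of $f$ cannot be shattered, so we may take $V=k$. Suppose that $R(g\ge c)\le\iota$ and $P_j(g<c)\le\omega$ for all $j$. For $v\in\mathcal V$, the bin $B=\{x:v_{f(x)}>0,\ g(x)\ge c\}$ has
$$P_v(B)\ge(1-\epsilon-\omega)-\epsilon.$$
Thus Theorem 4 applies with $\Delta=1-2\epsilon-\omega$.

### B.2 Lower bound

**Proposition 2.** *Let $k$ be even, $0\le\omega<\sigma\le1$, and $\epsilon=(1-\sigma)/2$. There are a source of separation $\sigma$, predictors $f,g$, and a family of targets satisfying the assumptions on $f,g$ in Theorem 2, such that every estimator has*
$$\sup\mathbb E\|\hat\alpha-\alpha\|_1\ge\min\left\{\frac18,\ \frac{1}{16(\sigma-\omega)}\sqrt{\frac{k(1-\omega)}m}\right\}$$
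*over the family, even when the source is known.*

*Proof.* Put $\Delta=\sigma-\omega$ and arrange the classes in pairs. Class $j$, with partner $j'$, places mass $\omega$ on $x_j$, mass $(1-\omega+\Delta)/2$ on $z_j$, and mass $(1-\omega-\Delta)/2=\epsilon$ on $z_{j'}$. Let $f(x_j)=f(z_j)=j$, and let $g$ be the indicator of the points $z_j$. Partners are at distance $\sigma$, so by (1) the separation is exactly $\sigma$.

Choose signs with $\xi_{j'}=-\xi_j$, and set
$$\alpha_j=\frac{1+\theta\xi_j}{2k},\qquad\theta=\min\left\{\frac12,\ \frac1{4\Delta}\sqrt{\frac{k(1-\omega)}m}\right\}.$$
Let the novel class fill every $x_j$ up to target mass $(1+\omega)/(2k)$. Then
$$p_t(z_j)=\frac{1-\omega+\theta\xi_j\Delta}{2k}\ge\frac{1-\omega}{4k}.$$

Flipping the signs of one pair changes two target probabilities by $\theta\Delta/k$. The $\chi^2$ divergence is thus at most $8\theta^2\Delta^2/(k(1-\omega))\le1/(2m)$. By Pinsker's inequality, the two sample laws are within total variation $1/2$.

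The flip moves that pair's prevalences by $2\theta/k$ in $\ell_1$. Averaged over the two signs, the expected error on the pair is therefore at least $\theta/(2k)$. Averaging over all signs and summing over the $k/2$ pairs gives $\theta/4$. ∎

## C Proof of Theorem 3

### C.1 Algorithms

If $\omega\le2\omega'-1$, then $\omega'<\omega^*\le(1+\sigma)/2$ gives $\omega<\sigma$. The same conclusion holds if $\omega<\sigma_0$. Part 1 now follows from Proposition 1.

Next, we reduce Recover to Unambiguous SAT. Let $Z$ be the novel-free set of the promised explanation. No $v\ne0$ has $p_v=0$ on $Z$, since this would give $\omega^*\le\omega$. Hence $Z$ determines $\alpha$ through a linear system.

Given a candidate set, we can check in polynomial time that its system has a unique solution, and that this solution is an explanation of overlap at most $\omega$ with exactly that novel-free set. Exactly one candidate passes. We find its elements with one Unambiguous SAT query each.

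### C.2 Encoding an injective circuit

Fix a constant $0<\tau\le\min\{\gamma,\delta\}/100$ with $1/\tau$ an integer. Fix an integer $L\ge3$ with $(1-\tau)^L\le\tau$, and put
$$q=(2L+1)L,\qquad C=2^{q+2},\qquad c_0=C^{-(2L+1)}.$$

Let $F$ be an injective Boolean circuit with gates of fan-in at most two and distinct output wires. For each set $T$ of at most $q$ wires, let $U_T$ contain the assignments $u:T\to\{0,1\}$ that respect every gate whose input and output wires all lie in $T$. We call $U_T$ a *group*, and let $U$ be the disjoint union of the groups.

For an input $z$, let $\mu^z\in\{0,1\}^U$ indicate the assignments that agree with the computation of $F(z)$. This vector has one nonzero entry per group. We use two kinds of linear forms in $d\in\mathbb R^U$:

- *Consistency forms:* $d_u-\sum_{u'\in U_{T'}:\,u'|_T=u}d_{u'}$, for $T\subsetneq T'$ and $u\in U_T$.
- *Output forms:* $d_u$, for $u\in U_O$, where $O$ is a possibly empty set of output wires.

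At $\mu^z$, the consistency forms vanish and the output forms equal $\mathbb I[u=F(z)|_O]$. All these values can be computed from $F(z)$.

**Lemma 2.** *If $\|d\|_\infty=1$, then some form exceeds $c_0$ in absolute value at $d$, or some group contains more than $L$ entries with $|d_u|>c_0$.*

*Proof.* Suppose that neither holds. For $0\le i\le2L$, put $\lambda_i=C^{-(i+1)}$, so that $\lambda_{2L}=c_0$. Call $u$ *$i$-large* if $|d_u|>\lambda_i$. Groups have at most $2^q$ elements, so the consistency forms give two rules.

*Extension.* If $i<2L$ and $u\in U_T$ is $i$-large, then $u$ has an $(i+1)$-large extension in every group $U_{T'}$ with $T'\supseteq T$. Otherwise, $|d_u|\le2^q\lambda_{i+1}+c_0<\lambda_i$.

*Restriction.* Let $u\in U_T$, $S\subseteq T$ and $|d_u|\ge\lambda\ge Cc_0$. Suppose that every other $u'\in U_T$ agreeing with $u$ on $S$ has $|d_{u'}|\le\lambda/C$. Then
$$|d_{u|_S}|\ge\lambda-2^q\lambda/C-c_0>\lambda/C.$$

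**Part 1: The number of large entries stabilizes.** Let $N_i$ be the largest number of $i$-large entries in a group $U_T$ with $|T|\le(i+1)L$. This sequence is nondecreasing and bounded by $L$.

To see that $N_0\ge1$, take $u$ with $|d_u|=1$. Its group has at most $L-1$ other $0$-large entries. Choose at most $L-1$ wires that distinguish $u$ from all of them, and apply the restriction rule with $\lambda=1$.

The $L+1$ numbers $N_0,N_2,\dots,N_{2L}$ lie in $\{1,\dots,L\}$. Hence $N_i=N_{i+2}=:N$ for some $i\le2L-2$.

**Part 2: The large entries extend to computations.** Choose $T$ with $|T|\le(i+1)L$ and $i$-large entries $u^1,\dots,u^N$. Let $T'$ be obtained by adding at most $L$ wires to $T$. Each $u^a$ has an $(i+1)$-large extension $u^a_{T'}$. These extensions are distinct. Since $N_{i+2}=N$, they are the only $(i+2)$-large entries of $U_{T'}$.

If $T'\subseteq T''$ are two such sets, then $u^a_{T'}$ has an $(i+2)$-large extension in $U_{T''}$. This extension must be $u^a_{T''}$. Hence all the $u^a_{T'}$ are restrictions of a single assignment $X^a$ to all wires.

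A gate involves at most three wires, so $X^a$ respects every gate. Thus $X^1,\dots,X^N$ are the computations on $N$ distinct inputs.

**Part 3: The outputs give a contradiction.** By injectivity, some set $O$ of at most $N-1$ output wires distinguishes $X^1$ from every other $X^a$. Apply the restriction rule to $u^1_{T\cup O}$, with $S=O$ and $\lambda=\lambda_{i+1}$. It gives $|d_{X^1|_O}|>\lambda_{i+2}\ge c_0$. This contradicts the bound on the output forms. ∎

**Repeating one bit.** Fix an input wire $i_0$, and let $u_0$ be the assignment giving that wire the value $1$. Enlarge $U$ with copies of $u_0$ until the copies make up at least a fraction $1-\tau$ of $U$. Each copy $u$ forms its own group, has $\mu^z_u=z_{i_0}$, and contributes the form $d_u-d_{u_0}$.

Lemma 2 remains true with $c=c_0/2$ in place of $c_0$. Indeed, if the new forms are at most $c$ in absolute value, then the original coordinates have maximum norm at least $1/2$, and we apply the lemma to them after rescaling. Denote all the forms by $\Lambda_1,\dots,\Lambda_J$.

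### C.3 Random probes

For each $u\in U$, with group $G$, define a random linear form $\ell=\ell^{\rm loc}+\ell^{\rm eq}$ by
$$\ell^{\rm loc}(d)=\sum_{u'\in G}g_{u'}\chi_{u'}d_{u'},\qquad\ell^{\rm eq}(d)=\sum_{i=1}^Lg_i\sum_{j=1}^Jh_{ij}\Lambda_j(d).$$
The multipliers $g$ are uniform on $\{1,\dots,1/\tau\}$, and the $\chi_{u'}$ are Bernoulli with mean $\tau$. Each row $h_i$ consists of four-wise independent uniform signs, drawn from an explicit sample space of polynomial size [20]. The multipliers, Bernoulli variables and rows are mutually independent.

We add one unused fair coin. The result is a sample space $\Omega_u$ of polynomial size with uniform distribution $\pi_u$. Write $\ell_x$ for the form at $x\in\Omega_u$. With $M=(LJ+1)|U|/\tau$, we have
$$|\ell_x^{\rm loc}(d)|+|\ell_x^{\rm eq}(d)|\le M\|d\|_\infty.$$

For every input $z$, the value $\ell^{\rm eq}_x(\mu^z)$ is determined by $F(z)$. The value $\ell^{\rm loc}_x(\mu^z)$ is nonnegative, and it is nonzero with probability at most $\tau$.

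**Lemma 3.** *If $\|d\|_\infty\ge1$, then some $u$ with $|d_u|\ge c$ satisfies*
$$\pi_u\{x:|\ell_x(d)-a|<c/4\}\le2\tau\quad\text{for every }a\in\mathbb R.$$

*Proof.* Apply Lemma 2 to $d/\|d\|_\infty$. If a group has more than $L$ entries exceeding $c$ in absolute value, let $u$ be one of them. Each such entry $u'$ has $|\chi_{u'}d_{u'}|>c$ with probability $\tau$.

Otherwise, some $|\Lambda_j(d)|>c$, and we let $u$ maximize $|d_u|$. The sum $Y_i=\sum_jh_{ij}\Lambda_j(d)$ has $\mathbb EY_i^2\ge c^2$ and $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$. The Paley–Zygmund inequality gives $\Pr(|Y_i|\ge c/2)\ge3/16\ge\tau$.

In either case there are at least $L$ independent trials. Except with probability $(1-\tau)^L\le\tau$, some multiplier $g$ therefore multiplies a number of absolute value at least $c/2$. Condition on $\chi$, $h$ and the other multipliers. At most one of the $1/\tau$ values of $g$ places $\ell_x(d)$ in a given open interval of length $c/2$. ∎

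### C.4 The source and the target

Put
$$\sigma_+=\omega-3\gamma/4,\qquad\sigma_-=\omega-\gamma/4,\qquad\kappa_\pm=\frac{\sigma_\pm}{1-\sigma_\pm}.$$
Then $\sigma_+=\max\{\sigma_0,2\omega'-1\}+\gamma/4>0$. Set $\rho=c\tau/(4M|U|)$.

**The source.** Each $u\in U$ has two classes, $u^+$ and $u^-$. The domain consists of the disjoint spaces $\Omega_u$ and one private point $x_{u^\pm}$ for each class. Let $e_u$ denote a coordinate vector. Define an unnormalized measure $\tilde p_{u^\pm}$ with mass $\kappa_\pm$ on its own private point, no mass on other private points, and
$$\tilde p_{u^\pm}(x)=\pi_{u'}(x)\Big(\mathbb I[u'=u]+\rho\big(M\mp\ell_x(e_u)\big)\Big)\qquad(x\in\Omega_{u'}).$$
Let $p_{u^\pm}$ be its normalization. The terms involving $\rho$ are nonnegative and have total mass at most $2\rho M|U|\le\tau$. Hence
$$\operatorname{TV}\big(p_{u^\pm},\ \sigma_\pm\delta_{x_{u^\pm}}+(1-\sigma_\pm)\pi_u\big)\le\tau.\tag{4}$$

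Assign each private point to its class, and split $\Omega_u$ between $u^+$ and $u^-$ using the unused coin. By (4), this classifier has error at most $(1-\sigma_+)/2+\tau\le(1-\sigma_0)/2$ on every class. Thus $\sigma\ge\sigma_0$ by (1). Comparing $u^+$ with $u^-$ gives $\sigma\le\sigma_-+2\tau\le\omega$. This proves (b).

For a vector $v$ indexed by classes, put $s_u=v_{u^+}+v_{u^-}$ and $d_u=v_{u^+}-v_{u^-}$. Then $\tilde p_v=\sum_jv_j\tilde p_j$ satisfies
$$\tilde p_v(x)=\pi_u(x)\Big(s_u+\rho M\sum_{u'}s_{u'}-\rho\,\ell_x(d)\Big)\qquad(x\in\Omega_u).\tag{5}$$

**The target.** Given an output $w=F(z)$, define $\tilde p_t(x_{u^\pm})=\kappa_\pm$ and
$$\tilde p_t(x)=\pi_u(x)\Big(1+\rho M|U|+\rho\,\ell_x(\mathbf 1)-2\rho\,\ell^{\rm eq}_x(\mu^z)\Big)\qquad(x\in\Omega_u).$$
These values are positive and can be computed from $w$ alone. The same formulas can be evaluated for strings $w$ outside the range of $F$. Let $p_t$ be the normalization.

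Take $\beta_{u^+}=\mu^z_u$ and $\beta_{u^-}=1-\mu^z_u$, so that exactly one class of each pair is present. In (5), this gives $s=\mathbf 1$ and $d=2\mu^z-\mathbf 1$. The residual $\tilde p_t-\tilde p_\beta$ therefore equals
$$2\rho\,\pi_u(x)\,\ell_x^{\rm loc}(\mu^z)\ge0\qquad(x\in\Omega_u).$$
It vanishes at the private points of present classes, and equals $\kappa_\pm$ at those of absent classes.

After normalization, $\beta$ thus yields an explanation of $p_t$. Its residual occupies at most a fraction $\tau$ of each $\Omega_u$. By (4), its overlap is at most $\sigma_-+2\tau\le\omega$. The classes that are present reveal $z$.

### C.5 Stable identifiability

**Lemma 4.** *There is $\zeta\ge1/\operatorname{poly}(k)$ such that, whenever $\|v\|_\infty=1$, one of the sets $\{\tilde p_v\ge\zeta\}$ and $\{\tilde p_v\le-\zeta\}$ has overlap greater than $\omega'$.*

*Proof.* Take $\zeta=\frac c4\min\{\kappa_+,\ \rho/\max_u|\Omega_u|\}$. The two terms involving $\rho$ in (5) have total absolute value at most $4\rho M|U|=c\tau\le c/4$.

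First, suppose that some $|s_u|\ge c/2$. By symmetry, assume that $s_u>0$. Then $\tilde p_v\ge\zeta$ throughout $\Omega_u$. One of the classes $u^\pm$ has coefficient at least $c/4$, so $\tilde p_v\ge\zeta$ at its private point too. By (4), this class gives the set $\{\tilde p_v\ge\zeta\}$ mass at least $1-\tau$.

Otherwise, every $|s_u|<c/2$, and so $\|d\|_\infty\ge2-c/2\ge1$. Take $u$ from Lemma 3. By (5), $|\tilde p_v|\ge\zeta$ on at least a fraction $1-2\tau$ of $\Omega_u$. One sign accounts for at least a fraction $1/2-\tau$.

The coefficients $v_{u^\pm}=(s_u\pm d_u)/2$ have opposite signs and absolute values at least $c/4$. Hence one of the two private points also has that sign, with $|\tilde p_v|\ge\zeta$. By (4), its class gives the corresponding set mass at least
$$\sigma_++(1-\sigma_+)\left(\tfrac12-\tau\right)-\tau\ \ge\ \frac{1+\sigma_+}2-2\tau.$$

In both cases the mass is at least $(1+\sigma_+)/2-2\tau\ge\omega'+\gamma/8-2\tau>\omega'$. ∎

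Now let $\alpha,\alpha'$ explain targets $p_t,p_t'$, with residuals $r,r'$ and overlap at most $\omega'$. Put $v_j=(\alpha_j-\alpha'_j)/\|\tilde p_j\|_1$, so that
$$\tilde p_v=(p_t-p_t')+r'-r.$$
Suppose that $\|p_t-p_t'\|_\infty<\zeta\|v\|_\infty$. Then the two sets in Lemma 4, applied to $v/\|v\|_\infty$, lie in $\operatorname{supp}r'$ and $\operatorname{supp}r$, respectively. This contradicts the lemma. Since $\|\tilde p_j\|_1\le2+\kappa_-$, we conclude that
$$\|\alpha-\alpha'\|_1\le\frac{k(2+\kappa_-)}{\zeta}\,\|p_t-p_t'\|_\infty.$$
This proves (c), and in particular $\omega'$-identifiability.

### C.6 Completing the reduction

Given a circuit $\varphi$ with at most one satisfying input, define
$$F(z)=\big(\varphi(z),\ (1-\varphi(z))\,z\big).$$
This circuit is injective. Build the source for $F$ and the target for $w=(1,0,\dots,0)$. The construction takes deterministic polynomial time, because $\tau$, $L$ and $q$ are constants.

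If $\varphi$ is satisfiable, all promises hold and the explanation reveals the satisfying input. We run the recovery algorithm with its polynomial time limit, and accept only if the decoded input satisfies $\varphi$. Together with Section C.1, this proves the equivalence with Unambiguous SAT.

For the approximation claims, define two reference distributions $I_0,I_1$ on labeled examples. Choose a copy $u$ of $u_0$ uniformly. With probabilities proportional to $\kappa_+$, $\kappa_-$ and $1$, take $x_{u^+}$, $x_{u^-}$, or a draw from $\pi_u$. Label the point as follows.

| | $x_{u^+}$ | $x_{u^-}$ | $\Omega_u$ |
|---|---|---|---|
| $I_1$ | $u^+$ | novel | $u^+$ |
| $I_0$ | novel | $u^-$ | $u^-$ |

The true labeled target distribution is within total variation $3\tau$ of $I_{z_{i_0}}$. Indeed, the terms involving $\rho$ in the known classes and the residual have mass at most $2\tau|U|$, out of a total of at least $|U|$. Once these terms are removed, discarding the indices that are not copies costs at most $\tau$.

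Labels under each reference distribution are deterministic, which proves (a). The two distributions have the same input marginal and disagree on every label, so a classifier's accuracies under them sum to at most $1$. Target accuracy $1/2+\delta$ gives accuracy above $1/2$ under $I_{z_{i_0}}$. Evaluating the classifier under both distributions therefore reveals $z_{i_0}$.

The novel prevalences under $I_1$ and $I_0$ differ by
$$\frac{\kappa_--\kappa_+}{1+\kappa_++\kappa_-}=\frac{\sigma_--\sigma_+}{1-\sigma_+\sigma_-}\ge\frac\gamma2>2\left(\frac\gamma5+3\tau\right).$$
An estimate of $\nu$ within $\gamma/5$ therefore also reveals $z_{i_0}$.

Apply either procedure to every input wire $i_0$, use repetition and majority vote to reduce the failure probability, and verify the resulting input. This solves Unambiguous SAT in randomized polynomial time, which implies $\mathrm{NP}=\mathrm{RP}$ by [18]. ∎
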